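\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\It}{\widetilde{\mathcal{I}}}
\newcommand{\Io}{\overline{\mathcal{I}}}
\newcommand{\Ck}{\mathfrak{C}_k}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}[1]{\mathcal{P}_{<#1}}

\title{Central limit theorems for cubic stratification: exact smoothness thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

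\begin{document}
\maketitle

\begin{abstract}
Chopin and Gerber introduced a plain and an antithetic stratified estimator of $\int_{[0,1]^s}f$ whose error is $\bigO(n^{-1/2-q/s})$ for $f\in\Cs^q$, and conjectured that both obey a central limit theorem. For numerical derivatives computed with a sliding stencil, we determine when these estimators are asymptotically normal for every $f\in\Cs^r$ other than a polynomial of degree less than $q$. The condition is $q\le r+rs/(2r+1)$ for the plain estimator; the antithetic one ($q\geq4$ even) requires in addition $q\le r+1$. As a result, the conjecture holds except for the antithetic estimator with $r\geq 3$ odd and $s\le2$, where it is false. We also show that no randomised algorithm with error $\bigO(n^{-1/2-q/s})$ on $\Cs^q$ can be asymptotically normal on $\Cs^r$ when $q>r+s/2$, and that an estimator based on overlapping cubes attains this limit. For the Sobolev space $W^r_p$, $2<p<\infty$, the exact limit is $r+s/2-s/p$.
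\end{abstract}

\section{Introduction}

\subsection{Background}

A Monte Carlo estimate of $\I(f):=\int_{[0,1]^s}f(x)\dd x$ is usually reported with an error bar that rests on a central limit theorem (CLT). Crude Monte Carlo obeys a CLT for every square integrable $f$, but its root mean square error (RMSE) after $n$ evaluations is only of size $n^{-1/2}$. On $\Cs^q:=\Cs^q([0,1]^s)$ the best possible rate is $n^{-1/2-q/s}$ \cite{Bakhvalov,Novak}; we say that an estimator with this rate has \emph{order} $q$. Haber obtained order one by sampling a point in each of $k^s$ small cubes \cite{Haber66}, and order two by adding the antithetic points \cite{Haber67}. Chopin and Gerber \cite{CG} reached every order by equipping these two rules with control variates built from numerical derivatives. We call the resulting estimators plain ($\It_{q,k}$) and antithetic ($\Ih_{q,k}$).

Less is known about the distribution of the error. Theorem~2 of \cite{CG} is a CLT for $\It_{r,k}(f)$ and $\Ih_{r,k}(f)$, $f\in\Cs^r$, under two conditions: the derivatives are computed separately within blocks of $r^s$ cubes, and a certain limiting variance is positive. The implementation used in \cite{CG} does not meet the first condition, and Section~2.7 of that paper conjectures that the CLT holds in general.

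Results for other methods are also mostly sufficient conditions. He and Zhu \cite{HeZhu} treat first-order stratification along the Hilbert curve, for $\Cs^1$ and for certain discontinuous integrands. Loh \cite{Loh} and Basu and Mukherjee \cite{Basu} treat scrambled nets and smooth integrands, and Nakayama and Tuffin \cite{NT} let the number of replicates grow. Randomly shifted lattice rules may have non-Gaussian limits \cite{LMT}.

\subsection{Motivation and plan}

The order $q$ is chosen by the user, who often does not know the smoothness $r$ of the integrand. Taking $q>r$ does no harm to the rate of convergence. We ask how large $q-r$ may be before it harms the error bar. The conjecture is a case of this question since, for odd $r$, the estimator $\Ih_{r,k}$ coincides with $\Ih_{r+1,k}$ \cite[Section~2.4]{CG}.

The following table gives the necessary and sufficient condition for a CLT to hold at every $f\in\Cs^r$ that is not a polynomial of degree less than $q$. The first two lines assume the sliding stencils described in Section~\ref{sub:prelim}.
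\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
antithetic estimator, $q\geq4$ even & $q\le r+\min\{1,\frac{r}{2r+1}\,s\}$\\
plain estimator & $q\le r+\frac{r}{2r+1}\,s$\\
best algorithm of order $q$ & $q\le r+\frac12\,s$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:cubic} establishes the first two lines and settles the conjecture. Section~\ref{sec:general} establishes the third line and its extension to Sobolev spaces. The lower bound proved there covers adaptive, non-linear and biased algorithms. Section~\ref{sec:pract} draws some consequences for confidence intervals, and Section~\ref{sec:future} lists open questions. The two longest proofs are given in Appendix~\ref{app}.

\subsection{Connection with fooling functions and saturation}

Our negative results hide small bumps where the algorithm is unlikely to look. This device is due to Bakhvalov \cite{Bakhvalov}. It is used in \cite{KR} to find optimal confidence bounds over a given smoothness class, and in \cite{BDK} to bound the cost of certifying the integral of a univariate Lipschitz function. Related obstructions are known in statistics \cite{BS,Low}. For the estimators of \cite{CG} a bump alone does not give the right threshold: one must first alter the integrand so as to cancel most of its variance.

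Our positive results require the variance to be large enough for \emph{every} non-polynomial $f$. In approximation theory such statements are called saturation theorems, and for overlapping cubes the classical argument by finite differences applies (see e.g.\ \cite[Chapter~12]{DL}). For disjoint cubes the corresponding statement is false, because of the cancellation just mentioned. Lemma~\ref{lem:rigid} is a substitute for it, and is the main technical step of the paper.

\subsection{Notation}

Throughout, $s,q\geq1$ and $r\geq0$ are integers, and $C$ is a constant that does not depend on $k$. We write $\Pol q$ for the polynomials of total degree less than $q$, $\Cs^\infty_c$ for the smooth functions with compact support in $(0,1)^s$, $e_j$ for the $j$-th unit vector, and $\|f\|_{\Cs^r}:=\max_{|\alpha|\le r}\|D^\alpha f\|_\infty$. A multi-index is \emph{mixed} if it has at least two non-zero entries.

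Let $Q:=[-1/2,1/2]^s$ and $\Ck:=\{(2i+1)/2k:\,0\le i<k\}^s$, so that the cubes $c+Q/k$, $c\in\Ck$, tile $[0,1]^s$. The variables $U_c$, $c\in\Ck$, are independent and uniform on $Q$; they are $k$ times those of \cite{CG}.

\section{Asymptotic normality of cubic stratification}\label{sec:cubic}

\subsection{Preliminaries: the two estimators}\label{sub:prelim}

For $k\geq q$, $c\in\Ck$ and $1\le|\alpha|<q$, a numerical derivative has the form
\[
\widehat D^\alpha_kf(c)=k^{|\alpha|}\sum_\kappa w_{\alpha,k,c}(\kappa)f(c+\kappa/k),
\]
where the sum runs over the $\kappa\in\{1-q,\dots,q-1\}^s$ such that $c+\kappa/k\in\Ck$. We always assume the following, which is guaranteed by \cite[Lemma~2]{CG}.
\begin{itemize}
\item[(A1)] The weights are bounded uniformly in $k$ and $c$, and $\widehat D^\alpha_kf(c)=D^\alpha f(c)$ for $f\in\Pol q$.
\end{itemize}
Some results also require a \emph{sliding stencil}, in the following sense.
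\begin{itemize}
\item[(A2)]
\begin{itemize}
\item[(i)] The weights do not depend on $(k,c)$ as long as $c\in[q/k,1-q/k]^s$.
\item[(ii)] If $\alpha$ is mixed, $\widehat D^\alpha_k$ vanishes on functions of a single coordinate.
\item[(iii)] The pure derivatives in direction $j$ are those of the univariate polynomial that interpolates $f$ at $q$ points $c+\kappa e_j/k$, $\kappa\in\mathcal K$. The set $\mathcal K$ depends only on $(j,k,c_j)$, and only on $j$ when $c_j\in[q/k,1-q/k]$.
\end{itemize}
\end{itemize}
For instance, one may differentiate the tensor-product interpolant on a block of $q^s$ neighbouring centres that contains $c$, moves with $c$, and is pushed inwards near the boundary.

For $u\in Q$, define the numerical Taylor polynomial and the two residuals by
\begin{gather*}
T_cf(u):=f(c)+\sum_{1\le|\alpha|<q}\frac{\widehat D^\alpha_kf(c)}{\alpha!}(u/k)^\alpha,\\
\tilde\rho_c(u):=f(c+u/k)-T_cf(u),\qquad \hat\rho_c(u):=\frac{\tilde\rho_c(u)+\tilde\rho_c(-u)}2 .
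\end{gather*}
The estimators of \cite{CG} are then
\[
\It_{q,k}(f)=\frac1{k^s}\sum_{c\in\Ck}\Big\{\int_QT_cf+\tilde\rho_c(U_c)\Big\},\qquad
\Ih_{q,k}(f)=\frac1{k^s}\sum_{c\in\Ck}\Big\{\int_QT_cf+\hat\rho_c(U_c)\Big\}.
\]
Only derivatives of even order enter $\Ih_{q,k}$. As in \cite{CG}, we identify $\Ih_{q-1,k}$ with $\Ih_{q,k}$ for even $q$, which means that both use the same numerical derivatives. \emph{In the antithetic case we therefore always take $q\geq4$ even.}

We write $\I_k$ and $\rho_c$ when an argument applies to both estimators. Note that $\rho_c$ is linear in $f$, vanishes if $f\in\Pol q$, and satisfies $\rho_c(0)=0$. Set
\[
\bar\rho_c:=\int_Q\rho_c,\qquad\sigma_c^2:=\var\,\rho_c(U_c),\qquad V_k:=\sum_{c\in\Ck}\sigma_c^2,\qquad M_k:=\max_{c\in\Ck}\|\rho_c\|_\infty .
\]
Then
\begin{equation}\label{eq:error}
\I_k(f)-\I(f)=k^{-s}\sum_{c\in\Ck}\{\rho_c(U_c)-\bar\rho_c\},\qquad\var\,\I_k(f)=k^{-2s}V_k .
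\end{equation}

\subsection{A criterion for normality}\label{sub:crit}

Consider more generally an unbiased estimator $\I_k(f)$ that is a sum of independent terms. Denote the centred terms by $\xi_i$ and the variance by $v_k$. Given a fixed number $l\geq2$ of independent runs, let $\hat v_k$ be the sum over $i$ of the sample variances of the $l$ copies of term $i$, as in \cite[Section~4.1]{CG}; thus $\E\hat v_k=v_k$. With $\zeta$ the $1-\delta/2$ quantile of $\mathcal N(0,1)$, the usual confidence interval is
\begin{equation}\label{eq:ci}
\text{average of the $l$ runs}\ \pm\ \zeta\sqrt{\hat v_k/l}.
\end{equation}

We say that the estimator is \emph{normal at} $f$ if $v_k>0$ for large $k$ and $\{\I_k(f)-\I(f)\}/\sqrt{v_k}\Rightarrow\mathcal N(0,1)$. An estimator of order $q$ is \emph{normal on} a class $\F$ if it is normal at each $f\in\F\setminus\Pol q$. At the other extreme, we say that $f$ is \emph{misleading} if there exist $k_i\to\infty$ and $\mu_i>0$ such that
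\[
\frac{\I_{k_i}(f)-\I(f)}{\mu_i}\to-1,\qquad\frac{\hat v_{k_i}}{\mu_i^2}\to0\qquad\text{in probability.}
\]
In that case no rescaling of the error converges to $\mathcal N(0,1)$, and the coverage of \eqref{eq:ci} tends to zero along $(k_i)$.

Let $N_{k,p}:=(\sum_i\E|\xi_i|^p)^{1/p}$ and $N_{k,\infty}:=\max_i\|\xi_i\|_\infty$. The next lemma is standard; compare \cite[Lemma~4]{CG}.

\begin{lemma}\label{lem:crit}
Assume that $v_k>0$ for large $k$ and that $N_{k,p}=o(\sqrt{v_k})$ for some $p\in(2,\infty]$. Then the estimator is normal at $f$, and the coverage of \eqref{eq:ci} tends to $1-\delta$.
\end{lemma}

\begin{proof}
Since $N_{k,2}=\sqrt{v_k}$, H\"older's inequality allows us to assume $p\le4$. Normality follows from Lyapunov's theorem. For independent centred $Z_i$ and $a\in[1,2]$ one has $\E|\sum Z_i|^a\le2\sum\E|Z_i|^a$ \cite{vBE}. With $a=p/2$ this gives $\E|\hat v_k-v_k|^{p/2}\le CN_{k,p}^p=o(v_k^{p/2})$, so that $\hat v_k/v_k\to1$ in probability. We conclude by Slutsky's lemma.
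\end{proof}

By \eqref{eq:error}, the lemma applies to both estimators whenever $M_k^2/V_k\to0$. The following lemma gives first bounds on $M_k$ and $V_k$.

\begin{lemma}\label{lem:basic}
Assume (A1).
\begin{enumerate}
\item If $f\in\Cs^m$ and $0\le m\le q$, then $\max_c\|\rho_c\|_{\Cs^m}\le Ck^{-m}\|f\|_{\Cs^m}$, with $C$ independent of $f$. If $m<q$, the left-hand side is $o(k^{-m})$.
\item Let $f$ be continuous. If, for some $|\alpha|=q$, the distributional derivative $D^\alpha f$ is a non-zero element of $\Cs^0$, then $\liminf_k k^{2q-s}V_k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may subtract from $f$ its Taylor polynomial of degree $m-1$ at $c$ without changing $\rho_c$. The derivatives of order at most $m$ of $u\mapsto f(c+u/k)$ are then bounded by $Ck^{-m}\|f\|_{\Cs^m}$ for $\|u\|_\infty\le q$, and the first bound follows from (A1). If $m<q$, the left-hand side is $\bigO(k^{-q})$ on the dense subset $\Cs^q$ of $\Cs^m$, and hence is $o(k^{-m})$ on all of $\Cs^m$.

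For the second part, let $\psi$ be smooth, even and supported inside $Q$, with $\int\psi=1$. In the antithetic case $D^\alpha\psi$ is even. Thus, in both cases,
\[
\sigma_c\|D^\alpha\psi\|_2\geq\Big|\int_Q(\rho_c-\bar\rho_c)D^\alpha\psi\Big|=k^{-q}\Big|\int_Q\psi(u)D^\alpha f(c+u/k)\dd u\Big| .
\]
Squaring and summing over $c$ gives $\liminf_k k^{2q-s}V_k\geq\|D^\alpha f\|_2^2/\|D^\alpha\psi\|_2^2$.
\end{proof}

\subsection{Integrands of smoothness lower than the order}

We first explain informally where the factor $r/(2r+1)$ comes from. A smooth function has residuals of size $k^{-q}$. These can be cancelled, except in a layer of relative width $\eta$ along the faces of the cubes, by a perturbation whose $\Cs^r$ norm is about $k^{r-q}\eta^{-r}$. We can thus afford $\eta\approx k^{-(q-r)/r}$, which leaves $V_k\approx\eta k^{s-2q}$. A bump in a single cube may have height about $k^{-r}$. It dominates the remaining noise when $k^{-2r}\gg\eta k^{s-2q}$, that is, when $(q-r)(2r+1)>rs$.

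The next lemma, proved in Appendix~\ref{app:mislead}, makes this precise. Its second part exploits a further weakness of the antithetic estimator, namely that it ignores the odd part of $f$ in each cube.

\begin{lemma}\label{lem:mislead}
Assume (A1).
\begin{enumerate}
\item If $q>r+rs/(2r+1)$, each of the two estimators has a misleading function $f\in\Cs^r$ supported in $[1/4,3/4]^s$.
\item If (A2) holds and $q\geq r+2$, the antithetic estimator has a misleading function $f\in\Cs^r$.
\end{enumerate}
\end{lemma}

There is no other obstruction, as the following lemma shows. Its proof is in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Assume (A1), (A2) and $r<q\le r+rs/(2r+1)$. In the antithetic case assume also that $q=r+1$. Let $f\in\Cs^r$. If, for some constant $K$, we have $V_k\le KM_k^2$ for infinitely many $k$, then $f\in\Pol q$.
\end{lemma}

\subsection{Central limit theorem}

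\begin{thm}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item $\It_{q,k}$ is normal on $\Cs^r$ if and only if $q\le r+rs/(2r+1)$.
\item For $q\geq4$ even, $\Ih_{q,k}$ is normal on $\Cs^r$ if and only if $q\le r+\min\{1,rs/(2r+1)\}$.
\end{enumerate}
When the condition holds, the coverage of \eqref{eq:ci} tends to $1-\delta$ for every $f\in\Cs^r\setminus\Pol q$. When it fails, $\Cs^r$ contains a misleading function. Assumption (A2) is not needed if $q\le r$ or if $q>r+rs/(2r+1)$.
\end{thm}

\begin{proof}
Let $f\in\Cs^r\setminus\Pol q$. If $q\le r$, Lemma~\ref{lem:basic} gives $M_k^2/V_k=\bigO(k^{-s})$. If $q>r$ and the condition holds, Lemma~\ref{lem:rigid} shows that $V_k>0$ for large $k$ and that $M_k^2/V_k\to0$. In both cases Lemma~\ref{lem:crit} applies. If the condition fails, Lemma~\ref{lem:mislead} provides a misleading function. This function is not in $\Pol q$, since the estimators are exact on $\Pol q$.
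\end{proof}

Taking $q=r$ or $q=r+1$, and noting that $rs\geq2r+1$ if and only if $s\geq3$, we obtain the answer to the conjecture of \cite{CG}.

\begin{cor}\label{cor:conj}
Under (A1), the estimator $\It_{r,k}$ is normal on $\Cs^r$ for all $r\geq1$, and so is $\Ih_{r,k}$ for all even $r\geq4$. For odd $r\geq3$, the estimator $\Ih_{r,k}=\Ih_{r+1,k}$ is not normal on $\Cs^r$ if $s\le2$. It is normal on $\Cs^r$ if $s\geq3$ and (A2) holds.
\end{cor}

\begin{remark}
The counterexample for $s\le2$ vanishes near the boundary, so it does not matter which formulas are used there. It applies in particular to $\Ih_{3,k}$ with the usual central second differences in the interior, since these are exact for cubic polynomials.
\end{remark}

\begin{remark}
For $s=1$ and $q=r+1$ even, under (A2), an explicit counterexample is $f(x)=|x-1/2|^{r+1/4}$. Take $k$ even and write $c=1/2+i/k$, $i\in\Z+1/2$. The $\bigO(1)$ residuals near the boundary are $\bigO(k^{-q})$. By homogeneity the others equal $k^{-r-1/4}R_i$, where $R_i$ does not depend on $k$, and Taylor's theorem gives $\|R_i\|_\infty\le C|i|^{-3/4}$. Hence $k^{r+5/4}\{\Ih_{r,k}(f)-\I(f)\}$ converges in law, with its variance, to $\sum_i\{R_i(U_i)-\E R_i(U_i)\}$. The terms are bounded, and are not constant for large $|i|$ since $R_i^{(q)}\ne0$. The limit is thus not Gaussian, because independent summands of a Gaussian variable must be Gaussian (Cram\'er's theorem).
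\end{remark}

\section{The threshold for arbitrary algorithms}\label{sec:general}

\subsection{Lower bound}

Let $\F^r_\infty:=\Cs^r$ and, for $2\le p<\infty$, let $\F^r_p$ be the set of Borel functions whose weak derivatives of order at most $r$ belong to $L_p([0,1]^s)$. We denote the usual norm by $\|\cdot\|_{r,p}$. A function that is almost everywhere equal to a polynomial is regarded as a polynomial.

An \emph{algorithm of cost $n$} evaluates the integrand at successive points, and then returns a number or an interval. The points, the decision to stop and the output are measurable functions of a random seed and of the values already observed. The expected number of evaluations is at most $n$ for each integrand in $\Cs^\infty_c$.

\begin{thm}\label{thm:lower}
Let $2\le p\le\infty$ and $a_n:=n^{-1-r/s+1/p}$. For $n$ in an infinite set of integers, let $A_n$ be an algorithm of cost $n$.
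\begin{enumerate}
\item If $A_n(g)-\I(g)=o_\P(a_n)$ for every $g\in\Cs^\infty_c$, then there exist a non-polynomial $f\in\F^r_p$, $n_i\to\infty$ and $\mu_i>0$ such that $\{A_{n_i}(f)-\I(f)\}/\mu_i\to-1$ in probability.
\item If $A_n(g)$ is an interval of length $o_\P(a_n)$ for every $g\in\Cs^\infty_c$, then there exists a non-polynomial $f\in\F^r_p$ such that $\liminf_n\P\{\I(f)\in A_n(f)\}=0$.
\end{enumerate}
In either case, if the hypothesis holds for every $r$, then $f$ may be taken infinitely differentiable.
\end{thm}

\begin{proof}
Fix $\psi\in\Cs^\infty_c$ with $\psi\geq0$ and $\|\psi\|_{r,p}=1$. Starting from $f_0=0$, $n_0=0$ and $\mu_0=1$, we construct $f_i\in\Cs^\infty_c$, $n_i$ and $\mu_i$ by induction.

At step $i$, consider some $n>n_{i-1}$ and split $[0,1/2]^s$ into $m^s$ cubes of side $h=1/(2m)$, where $m=\lceil(2^ii\,n)^{1/s}\rceil$. The runs $A_{n_j}(f_{j-1})$, $1\le j<i$, and $A_n(f_{i-1})$ make together at most $in$ evaluations on average. One of the open cubes, say $B_i=x+(0,h)^s$, therefore receives at most $2^{-i}$ of these evaluations on average. Let
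\[
\beta_i:=4^{-i}h^{r-s/p}\,\psi\big((\cdot-x)/h\big),\qquad\mu_i:=\I(\beta_i)=4^{-i}h^{r+s-s/p}\,\I(\psi).
\]
Then $\|\beta_i\|_{r,p}\le4^{-i}$ and, for fixed $i$, $\mu_i$ is of the exact order $a_n$ as $n\to\infty$. We may thus choose $n=n_i$ so large that $\mu_i\le4^{-i}\mu_{i-1}$, and that the absolute error (case~1) or the length (case~2) of $A_{n_i}(f_{i-1})$ is less than $2^{-i}\mu_i$ with probability at least $1-2^{-i}$.

Next, let $J_{i,t}:=\I(f_{i-1})+\mu_i[t,t+2^{-i}]$ for $t\in\{1,\dots,2^i\}$. In case~1 take $t_i=1$. In case~2, an interval shorter than $2^{-i}\mu_i$ meets at most one of the $J_{i,t}$. We may therefore take $t_i$ such that $A_{n_i}(f_{i-1})$ meets $J_{i,t_i}$ with probability at most $2^{1-i}$. The step ends by setting $f_i:=f_{i-1}+t_i\beta_i$.

The series $f:=\sum_it_i\beta_i$ converges in $\F^r_p$; for $p<\infty$ we set $f=0$ on the null set where it diverges. The function $f$ has a positive integral and vanishes outside $[0,1/2]^s$, so it is not a polynomial. Since $\sum_{j>i}t_j\mu_j\le\sum_{j>i}2^{-j}\mu_{j-1}\le2^{-i}\mu_i$, we have $\I(f)\in J_{i,t_i}$. Moreover $f=f_{i-1}$ outside $\bigcup_{j\geq i}B_j$, and the run $A_{n_i}(f_{i-1})$ visits this set with probability at most $2^{1-i}$. When it does not, the run on $f$ with the same seed is identical to it. Both claims follow.

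For the last statement, use $r=i$ and $p=\infty$ at step $i$, normalising $\psi$ accordingly. The series then converges in every $\Cs^r$.
\end{proof}

The two extreme cases are worth stating. With $r=0$ and $p=2$, a method whose error is $o_\P(n^{-1/2})$ for smooth integrands violates the CLT for some square integrable function. By the last statement, a method that has every order at once, such as that of \cite{KN}, violates it for some infinitely differentiable function.

\subsection{Proposed estimator}

An estimator of order $q$ satisfies the hypothesis of Theorem~\ref{thm:lower} when $q>r+s/2-s/p$. Cubic stratification falls short of this limit because an integrand can concentrate its variation along the faces of the cubes. This becomes impossible if the cubes overlap.

For $z\in\{0,1/k,\dots,1\}^s$, let $W_z:=(z+[-1/k,1/k]^s)\cap[0,1]^s$, and let $X_z$ be uniform on $W_z$. We define
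\[
\Io_{q,k}(f):=2^{-s}\sum_z\Big\{\int_{W_z}P_zf+|W_z|\,(f-P_zf)(X_z)\Big\},
\]
where the polynomial $P_zf\in\Pol q$ is chosen as follows.
\begin{itemize}
\item For $p=\infty$, we take $P_zf(x)=T_cf(k(x-c))$ for a fixed centre $c\in W_z$, under (A1). Then $n=k^s+(k+1)^s$, which is asymptotically the cost of $\It_{q,k}$.
\item For $p<\infty$, $P_zf$ interpolates $f$ on the unisolvent set $\{Y_z+\alpha/(qk):|\alpha|<q\}\subset W_z$. Here $Y_z$ is uniform on the cube of side $1/(qk)$ in the lower corner of $W_z$. Then $n=(k+1)^s\{1+\binom{s+q-1}{s}\}$.
\end{itemize}
All the $X_z$ and $Y_z$ are independent. The estimator is unbiased because almost every point lies in exactly $2^s$ of the $W_z$, and it is exact on $\Pol q$. We use the notation of Section~\ref{sub:crit}, with terms indexed by $z$.

\begin{lemma}\label{lem:overlap}
Let $2<p\le\infty$.
\begin{enumerate}
\item If $f\in\F^m_p$ and $0\le m\le q$, then $N_{k,p}\le Ck^{s/p-s-m}\|f\|_{m,p}$, with $C$ independent of $f$. If $m<q$, then $N_{k,p}=o(k^{s/p-s-m})$.
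\item If $f\in\F^0_p\setminus\Pol q$, then $\liminf_kk^{s+2q}v_k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $\xi_z$ does not change if we subtract some $\pi\in\Pol q$ from $f$. For $p=\infty$, the first bound then follows from Taylor's theorem, as in Lemma~\ref{lem:basic}. For $p<\infty$, the Lagrange polynomials of the nodes are uniformly bounded on $W_z$, and each evaluation point has a density at most $(qk)^s$. Hence $\E|\xi_z|^p\le Ck^{s-sp}\int_{W_z}|f-\pi|^p$. By the Bramble--Hilbert lemma \cite{BH}, some $\pi\in\Pol m$ (with $\pi=0$ if $m=0$) satisfies
\[
\int_{W_z}|f-\pi|^p\le Ck^{-mp}\sum_{|\alpha|=m}\int_{W_z}|D^\alpha f|^p .
\]
Summing over $z$ gives the bound. The improvement for $m<q$ follows because $N_{k,p}$ is a seminorm in $f$ and $\Cs^q$ is dense in $\F^m_p$.

For the second part, let $b_z$ be the distance from $f$ to $\Pol q$ in $L_2(W_z)$. Conditioning on the $P_zf$ gives $v_k\geq4^{-s}k^{-s}\sum_zb_z^2$. Fix $\phi\in\Cs^\infty_c$ and $y\in\R^s$ with $\|y\|_\infty\le1/(2q)$, and let $\Delta_hf:=f(\cdot+h)-f$. If $k$ is large, $x\in\operatorname{supp}\phi$ and $\|x-z\|_\infty\le1/(2k)$, then the points $x+iy/k$, $0\le i\le q$, all lie in $W_z$. Since $\Delta^q_{y/k}$ annihilates $\Pol q$,
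\[
\int_{\operatorname{supp}\phi}|k^q\Delta^q_{y/k}f|^2\le4^qk^{2q}\sum_zb_z^2\le Ck^{s+2q}v_k .
\]
On the other hand, $\int\phi\,k^q\Delta^q_{y/k}f=\int f\,k^q\Delta^q_{-y/k}\phi\to(-1)^q\int f\,(y\cdot\nabla)^q\phi$. If $\liminf_kk^{s+2q}v_k=0$, this limit is zero for all $\phi$ and all small $y$. All the distributional derivatives of $f$ of order $q$ then vanish, so that $f\in\Pol q$.
\end{proof}

\begin{thm}\label{thm:overlap}
Let $2<p\le\infty$. The estimator $\Io_{q,k}$ has RMSE at most $C\|f\|_{m,p}\,n^{-1/2-m/s}$ for $f\in\F^m_p$ and $0\le m\le q$. If
\begin{equation}\label{eq:best}
q\le r+\frac s2-\frac sp,
\end{equation}
it is normal on $\F^r_p$, and the coverage of \eqref{eq:ci} tends to $1-\delta$ for every $f\in\F^r_p\setminus\Pol q$. If \eqref{eq:best} fails, no sequence of algorithms of order $q$ is normal on $\F^r_p$, whatever deterministic scaling is applied to the error.
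\end{thm}

\begin{proof}
By H\"older's inequality $\sqrt{v_k}\le(k+1)^{s/2-s/p}N_{k,p}$, and Lemma~\ref{lem:overlap} gives the bound on the RMSE. For $f\in\F^r_p\setminus\Pol q$, the same lemma shows that $N_{k,p}/\sqrt{v_k}$ is $\bigO(k^{s/p-s/2})$ if $r\geq q$, and $o(k^{q-r-s/2+s/p})$ if $r<q$. Under \eqref{eq:best} we may therefore apply Lemma~\ref{lem:crit}. If \eqref{eq:best} fails, then $n^{-1/2-q/s}=o(a_n)$ and the first part of Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Practical details}\label{sec:pract}

\subsection{Widening the interval}

One may keep the estimators of \cite{CG} at any order, at the price of a conservative interval. Like all our coverage results, the following one is asymptotic and holds for each fixed $f$.

\begin{prop}
Assume (A1), and let $q>r$ and $b>0$. Add $bk^{-s-r}$ to the half-width of the interval \eqref{eq:ci} built from $\It_{q,k}$ or $\Ih_{q,k}$. Then, for every $f\in\Cs^r$, the lower limit of the coverage is at least $1-\delta$.
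\end{prop}

\begin{proof}
Every subsequence has a further subsequence along which $k^{s+r}\sqrt{v_k}$ either tends to zero or stays away from zero. In the first case the coverage tends to one, by Chebyshev's inequality. In the second case Lemma~\ref{lem:crit} applies, since $N_{k,\infty}=o(k^{-s-r})$ by Lemma~\ref{lem:basic}.
\end{proof}

For $q\geq r+s/2$ and $f\in\Cs^q$, the widened interval has length $\bigO_\P(n^{-1-r/s})$. By Theorem~\ref{thm:lower}, no interval that is asymptotically valid on $\Cs^r$ can be of smaller order for all smooth integrands.

\subsection{Automatic order selection}

For integrands that vanish on the boundary, Section~4.2 of \cite{CG} suggests computing the `vanishing' estimators of that paper for all orders up to some $q_{\max}$, and keeping the one with the smallest estimated variance. The corresponding interval is no longer than the one of order $q_{\max}$, so its length is $\bigO_\P(n^{-1/2-q_{\max}/s})$ on $\Cs^\infty_c$. If $q_{\max}>r+s/2$, Theorem~\ref{thm:lower} yields an $f\in\Cs^r$ for which the coverage has lower limit zero. This $f$ is a $\Cs^r$ limit of functions in $\Cs^\infty_c$, and thus satisfies the required boundary conditions. Selecting the order from the data therefore does not remove the restriction.

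\section{Future work}\label{sec:future}

When $r<q\le r+rs/(2r+1)$, Theorem~\ref{thm:main} relies on (A2). We do not know whether it remains true for stencils that vary from one cube to the next. The exact threshold of the vanishing estimator of \cite{CG} is also open; Theorem~\ref{thm:lower} shows only that it is at most $r+s/2$. Finally, the failures in Lemma~\ref{lem:mislead} occur along a subsequence, and it would be useful to know how sparse this subsequence must be when $q\le r+s/2$.

\appendix

\section{Proofs}\label{app}

In this appendix $d:=q-r\geq1$.

\subsection{Proof of Lemma~\ref{lem:mislead}}\label{app:mislead}

Let $\mathcal X$ be a closed subspace of $\Cs^r$. For $m\geq q$, let $\mathcal G_m$ be the set of sums $g+\beta$, with $g,\beta\in\mathcal X$, such that for some $k\geq m$:
\begin{itemize}
\item the probability that $\I_k$ evaluates its integrand at a point where $\beta\ne0$ is less than $1/m$;
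\item $\I(\beta)>m\{\var\,\I_k(g)\}^{1/2}$.
\end{itemize}
The set $\mathcal G_m$ is open in $\mathcal X$, since $\var\,\I_k(g)$ is continuous in $g$.

Let $f=g+\beta$ be as above. With probability at least $1-l/m$, the $l$ runs on $f$ coincide with those on $g$. On this event $\I_k(f)-\I(f)=\I_k(g)-\I(g)-\I(\beta)$, and $\hat v_k$ takes the same value for $f$ and $g$. By the inequalities of Chebyshev and Markov, every element of $\bigcap_m\mathcal G_m$ is thus misleading, with $\mu_m=\I(\beta)$. By Baire's theorem, it remains to choose $\mathcal X$ so that each $\mathcal G_m$ is dense.

\paragraph{Part 1.}
Let $\mathcal X$ be the closure in $\Cs^r$ of the smooth functions with compact support in $(1/4,3/4)^s$. Let $g_0$ be such a function, with residuals $\rho_c$. Since $d(2r+1)>rs$, there is a $\theta>0$ such that $\theta>s-2d$ and $r\theta<d$. Put $\eta=k^{-\theta}$. Let $\chi:Q\to[0,1]$ be smooth, even and supported inside $Q$, equal to one at distance at least $\eta$ from $\partial Q$, and such that $\|\chi\|_{\Cs^r}\le C\eta^{-r}$. Define
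\[
H(c+u/k):=\chi(u)\rho_c(u),\qquad c\in\Ck,\ u\in Q .
\]
For large $k$ we have $H\in\mathcal X$, and Lemma~\ref{lem:basic} gives $\|H\|_{\Cs^r}\le Ck^{r}\eta^{-r}k^{-q}=Ck^{r\theta-d}\to0$.

The function $H$ vanishes on $\Ck$, so that $T_cH=0$. The residuals of $g:=g_0-H$ are therefore $(1-\chi)\rho_c$, for either estimator. Hence
\[
\var\,\I_k(g)\le Ck^{-s}\eta k^{-2q}=Ck^{s-2d-\theta}k^{-2s-2r}=o(k^{-2s-2r}).
\]

Given $\varepsilon>0$, fix a smooth non-zero $\psi\geq0$ with $\|\psi\|_{\Cs^r}\le\varepsilon$, whose support lies inside $Q\setminus\{0\}$ and has volume less than $1/(2m)$. Let $\beta(x):=k^{-r}\psi(k(x-c))$, where $c$ is a centre closest to $(1/2,\dots,1/2)$. Then $\|\beta\|_{\Cs^r}\le\varepsilon$, the support of $\beta$ is visited with probability less than $1/m$, and $\I(\beta)=k^{-s-r}\int\psi$. For large $k$, the function $g+\beta$ thus belongs to $\mathcal G_m$ and lies within $2\varepsilon$ of $g_0$.

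\paragraph{Part 2.}
Let $\mathcal X$ be the set of functions in $\Cs^r$ that depend only on $x_1$, and let $g_0\in\mathcal X$ be smooth. By (A2), its antithetic residuals have the form $\rho_t(u_1)$, where $t=c_1$. Each $\rho_t$ is even and satisfies $\|\rho_t\|_{\Cs^r}\le Ck^{-q}$.

An odd polynomial of degree at most $2r+1$ whose derivatives of orders $0,\dots,r$ vanish at $-1/2$ has $2r+2$ zeros, and is therefore zero. By a dimension count, these $r+1$ derivatives can be prescribed freely. Define odd polynomials $\pi_t$ of degree at most $2r+1$ by $\pi_{1/2k}=0$ and
\[
(\rho_{t+1/k}+\pi_{t+1/k})^{(b)}(-1/2)=(\rho_t+\pi_t)^{(b)}(1/2),\qquad0\le b\le r .
\]
Since $|\pi_t^{(b)}(1/2)|=|\pi_t^{(b)}(-1/2)|$, this quantity grows by at most $Ck^{-q}$ at each step. Hence $\|\pi_t\|_{\Cs^r}\le Ck^{1-q}$.

Let $H(t+u/k):=\rho_t(u)+\pi_t(u)$ for $|u|\le1/2$. By construction $H\in\mathcal X$, and $\|H\|_{\Cs^r}\le Ck^{1-d}\to0$. Moreover $H$ vanishes at the centres, so its antithetic residuals are the $\rho_t$. Thus $g:=g_0-H$ satisfies $\var\,\Ih_{q,k}(g)=0$. It follows that $g+\beta\in\mathcal G_m$ for any non-zero $\beta\geq0$ in $\mathcal X$ whose support is thin enough and avoids the centres. As $\beta$ may have arbitrarily small norm, $\mathcal G_m$ is dense. \qed

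\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

We use two elementary facts. First, for $g\in\Cs^r([-1/2,1/2])$, $0\le b<r$ and $0<\eta\le1$,
\begin{equation}\label{eq:interp}
\|g^{(b)}\|_\infty\le C\eta^{-b}\big(\eta^{-1/2}\|g\|_2+\eta^r\|g^{(r)}\|_\infty\big),
\end{equation}
where $C$ depends only on $r$. Indeed, on an interval of length $\eta$, let $\pi$ be a Taylor polynomial of $g$ of degree $r-1$. There we have $|(g-\pi)^{(a)}|\le\eta^{r-a}\|g^{(r)}\|_\infty$ for $a<r$ and, by scaling, $\|\pi^{(b)}\|_\infty\le C\eta^{-b-1/2}\|\pi\|_2$.

Second, let $\Lambda(G)=\sum_{\kappa\in\Z^s}\lambda_\kappa G(\kappa)$ be a finite sum that vanishes on $\Pol\nu$. For $f$ continuous and $\phi\in\Cs^\infty_c$,
\begin{equation}\label{eq:parts}
k^{\nu-s}\sum_{c\in\Ck}\phi(c)\,\Lambda\big(f(c+\cdot/k)\big)\to(-1)^\nu\sum_{|\alpha|=\nu}\frac{\Lambda(u^\alpha)}{\alpha!}\int fD^\alpha\phi .
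\end{equation}
To see this, rewrite the left-hand side as $k^{-s}\sum_cf(c)\,k^\nu\sum_\kappa\lambda_\kappa\phi(c-\kappa/k)$ and expand $\phi$ by Taylor's theorem.

The hypothesis $d(2r+1)\le rs$ implies $r\geq1$ and $s>2d$, and in particular $s\geq3$. All limits below are taken along the values of $k$ for which $V_k\le KM_k^2$. By Lemma~\ref{lem:basic},
\[
M_k\le\varepsilon_k:=\max_c\|\rho_c\|_{\Cs^r}=o(k^{-r}).
\]
Thus $k^{2q-s}V_k=o(k^{2d-s})\to0$, and the second part of that lemma shows that
\begin{equation}\label{eq:nopoly}
\text{if $|\alpha|=q$ and the distribution $D^\alpha f$ is a polynomial, then $D^\alpha f=0$.}
\end{equation}
It is therefore enough to prove that $f$ is a polynomial. Steps~1 and~2 reduce the problem to a sum of univariate functions, and Steps~3 and~4 treat such sums.

\paragraph{Step 1: some derivatives vanish.}
Let $\tau_c$ be the largest $L_2$ norm of $\rho_c-\bar\rho_c$ on a face of $Q$. Applying \eqref{eq:interp} with $b=0$ on the lines normal to a face gives $\tau_c\le C(\eta^{-1/2}\sigma_c+\eta^r\varepsilon_k)$. By the Cauchy--Schwarz inequality, $k^{-s}\sum_c\sigma_c\le k^{-s/2}V_k^{1/2}\le Ck^{-s/2}\varepsilon_k$. The choice $\eta=k^{-s/(2r+1)}$ then yields
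\begin{equation}\label{eq:trace}
k^{-s}\sum_c\tau_c\le C\varepsilon_kk^{-rs/(2r+1)}=o(k^{-q}).
\end{equation}

We claim that, in the sense of distributions on $(0,1)^s$,
\begin{equation}\label{eq:pde}
\partial_jD^\gamma f=0\qquad\text{whenever }|\gamma|=q-1\text{ and }\gamma_j=0 .
\end{equation}
We take $j=1$, the other cases being identical, and write $u=(u_1,y)$. Let $\psi$ be smooth, even and compactly supported in $(-1/2,1/2)^{s-1}$, with $\int\psi=1$. Set
\[
\ell^\pm_c:=\int\rho_c(\pm1/2,y)\,D^\gamma\psi(y)\dd y .
\]
Since $\int D^\gamma\psi=0$, we have $|\ell_c^\pm|\le C\tau_c$. Fix $\phi\in\Cs^\infty_c$.

In the plain case, let $c'=c+e_1/k$. On the face shared by the cubes of $c$ and $c'$, the values of $f$ cancel from the difference of the two residuals. As $T_cf$ has degree at most $|\gamma|$, integration by parts gives
\[
(-1)^{q-1}(\ell^+_c-\ell^-_{c'})=k^{1-q}\big\{\widehat D^\gamma_kf(c')-\widehat D^\gamma_kf(c)\big\}.
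\]
For large $k$ and $c\in\operatorname{supp}\phi$, (A2)(i) shows that the right-hand side is $\Lambda(f(c+\cdot/k))$, where $\Lambda(G)=\sum_\kappa w_\gamma(\kappa)\{G(\kappa+e_1)-G(\kappa)\}$ and $w_\gamma$ denotes the interior weights. If $G\in\Pol{q+1}$, then $G(\cdot+e_1)-G\in\Pol q$, so that $\Lambda(G)=\partial_1D^\gamma G(0)$ by (A1). Combining \eqref{eq:parts} for $\nu=q$ with \eqref{eq:trace}, we obtain $\int f\,\partial_1D^\gamma\phi=0$.

In the antithetic case, $|\gamma|=r$ is odd and the even part of $T_cf$ has degree at most $r-1$. Hence $D^\gamma\rho_c(u)=\frac12k^{-r}\{D^\gamma f(c+u/k)-D^\gamma f(c-u/k)\}$, and
\[
\ell^+_c=-\frac{1}{2k^r}\Big\{g_k\Big(c+\frac{e_1}{2k}\Big)-g_k\Big(c-\frac{e_1}{2k}\Big)\Big\},\qquad g_k(x):=\int\psi(y)\,D^\gamma f\big(x+(0,y)/k\big)\dd y .
\]
Since $g_k-D^\gamma f\to0$ uniformly, summation by parts gives $k^{q-s}\sum_c\phi(c)\ell^+_c\to\frac12\int D^\gamma f\,\partial_1\phi$. This limit is zero by \eqref{eq:trace}, which proves \eqref{eq:pde}.

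\paragraph{Step 2: $f$ is additive up to an element of $\Pol q$.}
By \eqref{eq:pde} with $j=1$, the continuous function $t\mapsto\int f(t,y)D^\gamma\varphi(y)\dd y$ is constant for each test function $\varphi$ on $(0,1)^{s-1}$. Hence $f(t,\cdot)-f(0,\cdot)$ is a polynomial of degree less than $q-1$, for every $t$. The same holds for the other coordinates.

Let $Z_j$ be the operator that sets $x_j=0$, and write
\[
f=\sum_{S\subset\{1,\dots,s\}}f_S,\qquad f_S:=\prod_{j\in S}(1-Z_j)\prod_{j\notin S}Z_j\,f .
\]
If $j\in S$, then $f_S$ is a polynomial of degree less than $q$ in each variable other than $x_j$. If $|S|\geq2$, this holds for every variable separately, and Lagrange interpolation in one variable at a time shows that $f_S$ is a polynomial.

Thus $f(x)=\sum_jF_j(x_j)+P(x)$, where $F_j\in\Cs^r([0,1])$ and all the monomials of the polynomial $P$ are mixed. If $P$ had degree at least $q$, then $D^\alpha f=D^\alpha P\ne0$ for some mixed $\alpha$ with $|\alpha|=q$, contradicting \eqref{eq:nopoly}. So $P\in\Pol q$. As $P$ does not affect the residuals, we assume from now on that $P=0$.

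\paragraph{Step 3: the univariate residuals are very small.}
By (A2)(ii)--(iii), $\rho_c(u)=\sum_j\rho_{j,c_j}(u_j)$, where $\rho_{j,t}$ is the univariate residual of $F_j$ at the centre $t$. Each $\rho_{j,t}$ occurs in $k^{s-1}$ cubes. Its centred version $g$ therefore satisfies
\[
\|g\|_2^2\le k^{1-s}V_k\le Kk^{1-s}M_k^2,\qquad\|g^{(r)}\|_\infty\le\varepsilon_k .
\]
For a constant $L$ and large $k$, inequality \eqref{eq:interp} with $\eta=Lk^{1-s}$ gives
\[
\|g^{(b)}\|_\infty\le C\eta^{-b}\big(L^{-1/2}M_k+\eta^r\varepsilon_k\big),
\]
where $C$ does not depend on $L$. Since $\rho_{j,t}(0)=0$, we also have $M_k\le2s\max_{j,t}\|g\|_\infty$. Taking $b=0$ and $L$ large enough, we deduce that $M_k\le C\eta^r\varepsilon_k$. Substituting this back yields
\begin{equation}\label{eq:small}
\max_{j,t}\|\rho_{j,t}^{(b)}\|_\infty=o\big(k^{-r-(s-1)(r-b)}\big),\qquad0\le b<r .
\end{equation}

We now fix $j$ and drop it from the notation; it remains to show that $F=F_j$ is a polynomial. Let $\mathcal K$ be the interior set of nodes in (A2)(iii). For a function $G$ of one variable, let $\Pi G$ be its interpolant on $\mathcal K$, and let $TG:=\Pi G-\Pi G(0)+G(0)$. At a centre $t\in[q/k,1-q/k]$, and with $G=F(t+\cdot/k)$, the plain residual is $G-TG$. The antithetic residual is its even part, which we denote by $RG$.

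\paragraph{Step 4, plain case.}
Let $\Lambda(G):=T[G(\cdot+1)](-1/2)-TG(1/2)$. This is a linear combination of the values of $G$ on $\{1-q,\dots,q\}$, and we claim that it is not zero.

For $\kappa\in\mathcal K\setminus\{0\}$, the coefficient of $G(\kappa)$ in $TG(\pm1/2)$ is a non-zero multiple of $\pi(\pm1/2)-\pi(0)$, where $\pi(u)=\prod_{\kappa'\in\mathcal K\setminus\{\kappa\}}(u-\kappa')$. This difference is not zero, because $2^{q-1}\pi(\pm1/2)$ is odd while $2^{q-1}\pi(0)$ is even. If $\max\mathcal K>0$, the value $G(1+\max\mathcal K)$ thus occurs in the first term of $\Lambda$ and not in the second. Otherwise $\min\mathcal K<0$, and $G(\min\mathcal K)$ occurs in the second term and not in the first. This proves the claim.

Let $\nu$ be the smallest integer such that $\Lambda(u^\nu)\ne0$. Since $\Lambda$ involves at most $2q$ points,
\[
\nu\le2q-1=d(2r+1)-(d-1)(2r-1)\le rs .
\]
By \eqref{eq:small} with $b=0$, we have, uniformly over interior centres,
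\[
\Lambda\big(F(t+\cdot/k)\big)=\rho_t(1/2)-\rho_{t+1/k}(-1/2)=o(k^{-rs})=o(k^{-\nu}).
\]
The univariate case of \eqref{eq:parts} now gives $F^{(\nu)}=0$ in the sense of distributions. Hence $F$ is a polynomial.

\paragraph{Step 4, antithetic case.}
Let $\omega:=R(u^q)$. Up to an integer constant, $\omega$ is the even part of $\prod_{\kappa\in\mathcal K}(u-\kappa)$. It is therefore an even monic polynomial of degree $q$ with integer coefficients. If $\omega^{(b)}(1/2)$ vanished for all odd $b\le q-3$, Taylor's formula at $1/2$ would give
\[
\omega(1)-\omega(0)=2\,\frac{\omega^{(q-1)}(1/2)}{(q-1)!}\,2^{1-q}=q\,2^{1-q},
\]
which is not an integer for $q\geq4$. We may thus fix an odd $b\le q-3=r-2$ such that $\omega^{(b)}(1/2)\ne0$.

For finitely many non-zero coefficients $\lambda_\kappa$, we have
\[
(RG)^{(b)}(1/2)=\tfrac12\big\{G^{(b)}(1/2)-G^{(b)}(-1/2)\big\}-\sum_{\kappa\in\Z}\lambda_\kappa G(\kappa).
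\]
Taking $G=1$ shows that $\sum_\kappa\lambda_\kappa=0$. Hence $\lambda'_\kappa:=\sum_{i>\kappa}\lambda_i$ has finite support, and
\[
(RG)^{(b)}(1/2)=\Gamma\big(G(\cdot+1)\big)-\Gamma(G),\qquad\Gamma(G):=\tfrac12G^{(b)}(-1/2)-\sum_\kappa\lambda'_\kappa G(\kappa).
\]
The forward difference maps $\Pol q$ onto $\Pol r$, and maps $u^q$ to $qu^r$ plus terms of lower degree. Therefore $\Gamma$ vanishes on $\Pol r$, and $q\,\Gamma(u^r)=\omega^{(b)}(1/2)\ne0$.

By Taylor's theorem, $k^r\Gamma(F(t+\cdot/k))=\Gamma(u^r)F^{(r)}(t)/r!+o(1)$, uniformly for $t$ in compact subsets of $(0,1)$. For $0<x<x'<1$, the sum over the centres $t\in[x,x']$ telescopes, and we obtain
\[
k^r\sum_{t\in[x,x']}\rho_t^{(b)}(1/2)\to\frac{\Gamma(u^r)}{r!}\big\{F^{(r)}(x')-F^{(r)}(x)\big\}.
\]
By \eqref{eq:small}, the left-hand side is $o(k^{1-2(s-1)})$ and so tends to zero. Thus $F^{(r)}$ is constant, and $F$ is a polynomial.

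In both cases $f$ is a polynomial, and \eqref{eq:nopoly} shows that $f\in\Pol q$. \qed

\end{document}
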